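\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\LW}{\mathrm{LW}}
\newcommand{\X}{\mathcal{X}}

\title{Optimal Deterministic Online Scheduling of Two Agents\\ on a Single Machine for Every Weighting of Their Makespans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents share one machine. Their jobs arrive over time and cannot be preempted, and the cost of a schedule is $C_{\max}^A+\theta C_{\max}^B$ with $\theta\ge1$. No deterministic online algorithm has a competitive ratio below $1+\frac{\theta}{1+\theta}$. Liu, Zhao and Lu attained this bound for $\theta\le\frac{1+\sqrt5}{2}$ and left larger weights open. We attain it for every $\theta\ge1$. Our algorithm belongs to a one-parameter family, and we determine the exact ratio of every member for every $\theta$. We also show that each deterministic online algorithm is matched or beaten, for all $\theta$ simultaneously, by a single member of the family.
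\end{abstract}

\section{Introduction}

In multi-agent scheduling, the jobs belong to several users of a common resource, and each user judges a schedule by its own jobs alone. The subject goes back to Baker and Smith~\cite{BS} and Agnetis et al.~\cite{AMPP}, and is surveyed in the book~\cite{Book}. The agents' costs are usually reconciled in one of three ways: by minimizing one cost subject to bounds on the others, by minimizing a linear combination of them, or by finding the Pareto optimal schedules.

We study the \textbf{linear combination of two makespans}, $C_{\max}^A+\theta C_{\max}^B$ with $\theta\ge1$, when jobs arrive online at a single machine. Ding and Sun~\cite{DS} showed that the offline problem is NP-hard. For deterministic online algorithms they gave the lower bound $1+\frac{\theta}{1+\theta}$ and the upper bound $2+\frac1\theta$. Lu et al.~\cite{Lu} lowered the upper bound to $1+\frac{1+2\theta+\theta^2}{2+2\theta+\theta^2}$.\footnote{We quote the results of \cite{DS,Lu} from \cite{LZL}. The last bound is printed there without the leading $1$. Since the fraction is less than one, we read it as the excess over one.} The closest work is that of Liu, Zhao and Lu~\cite{LZL}, whose algorithm AOSA meets the lower bound when $1\le\theta\le\frac{1+\sqrt5}{2}$. They note that larger weights call for a different waiting strategy, and they ask for an algorithm with the same ratio in that range.

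\medskip
\noindent\textbf{Our contribution.}
We answer this question: \textbf{the optimal deterministic competitive ratio is $1+\frac{\theta}{1+\theta}$ for every $\theta\ge1$} (Theorem~\ref{thm:opt}). This follows from a stronger result, which also covers a scheduler that does not know $\theta$. We define algorithms $\LW(\beta)$, $0\le\beta\le1$, that never consult the weights, and prove the following (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\begin{itemize}
\item For every $\theta\ge1$, the competitive ratio of $\LW(\beta)$ is exactly
\[
\frac{1+\beta}{\min\bigl\{1,\ \beta+\frac{1}{1+\theta}\bigr\}}.
\]
\item For every deterministic online algorithm there is one value of $\beta$ such that, for all $\theta\ge1$, the ratio of $\LW(\beta)$ is at most the ratio of that algorithm.
\end{itemize}
We prove these results for a more general objective, which may also charge for the overall makespan. In addition, $\LW(1)$ finishes each agent within twice the optimal makespan that the agent would have alone on the machine. The proofs do not rely on any of the earlier bounds.

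Several ingredients have precedents. Hoogeveen and Vestjens~\cite{HV} postpone a long job until a time proportional to its length, let shorter jobs run in the meantime, and use the kind of one-job adversary that gives our lower bound. Accumulated idle time serves as a condition for starting a job in Chekuri et al.~\cite{CMNS}. From \cite{LZL} we take the idea of choosing between the agents by a workload comparison that depends on which of them was waiting, the use of a linear test to choose between a short job and a long one, and the focus on the job preceding an agent's final run. What is new is the waiting rule, the form of the tests, and the reduction of the analysis to three inequalities in which the weights do not appear.

Section~2 fixes the model and the notation, and Section~3 describes the algorithm. Section~4 contains the analysis and the matching lower bounds. Section~5 closes with open questions.

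\section{Problem formulation and definitions}

\subsection{Problem formulation}

An instance is a nonempty finite set of jobs, each owned by agent $A$ or agent $B$. Job $J_j$ has a length $p_j>0$ and a release date $r_j\ge0$. The machine processes one job at a time, without preemption, and no job may start before its release date. An online algorithm learns of a job, with its length and owner, only when the job is released.

In a schedule, $C_{\max}^X$ is the last completion time of a job of agent $X$, or $0$ if $X$ has no job. Put $C_{\max}=\max\{C_{\max}^A,C_{\max}^B\}$. We consider the objectives
\begin{equation}\label{eq:obj}
Z=w_AC_{\max}^A+w_BC_{\max}^B+w_0C_{\max},
\qquad w_A,w_B>0,\quad w_0\ge0,\quad w_A+w_B+w_0=1,
\end{equation}
and write $w=\max\{w_A,w_B\}$. The competitive ratio of an algorithm is the supremum, over all instances, of its cost divided by the least cost of a non-preemptive offline schedule. After scaling, the problem
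$1\mid r_j,\ \text{online}\mid C_{\max}^A+\theta C_{\max}^B$
with $\theta\ge1$ is the case $w_0=0$, $w=w_B=\frac{\theta}{1+\theta}$.

\subsection{Definitions and Notations}

A job $J_j$ started at time $t$ occupies the interval $[t,t+p_j)$. A time is \textbf{idle} if no job occupies it. A \textbf{block} is a maximal sequence of jobs with no idle time between them. A job is \textbf{available} at $t$ if it is released by $t$ and was not started before $t$. A \textbf{decision point} is a time at which some job is available and all jobs started earlier are complete.

Throughout, $\beta\in[0,1]$ is a parameter and $\alpha=1-\beta$. We use the following notation.
\begin{itemize}
\item $P_t^X$: the total length of the $X$-jobs released by time $t$, whether processed or not.
\item $P^X$: the total length of all $X$-jobs. We put $P=P^A+P^B$.
\item $K_t$: the \textbf{leader} at time $t$, that is, a longest job released by $t$, whether processed or not. Ties go to the job presented first.
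\item $L_t$: the length of $K_t$.
\item $S_t$: the largest length of a job other than $K_t$ released by $t$, or $0$ if there is none.
\item $I_t$: the total idle time of the online schedule in $[0,t)$.
\item $\Phi_t=\beta t+\alpha I_t$.
\end{itemize}
Both $L_t$ and $S_t$ are nondecreasing, and $S_t\le L_t$. We write $K_t^-$, $L_t^-$ and $S_t^-$ when only jobs released strictly before $t$ are counted.

\section{An online algorithm}

Algorithm $\LW(\beta)$ (Limited Waiting) remembers which agent was most recently kept waiting at an idle machine. We call this agent the \textbf{host}. When both agents have available jobs, the algorithm starts a job at once, and a workload comparison decides whether the host is served.

When only one agent has available jobs, starting the leader is risky, because the other agent may arrive just afterwards. The leader is therefore held back until either the time or the total idle time reaches a threshold. Meanwhile another job $J_j$ may run once $t\ge\beta p_j$, provided that little idle time has accumulated or that $J_j$ does not delay the leader too much, as measured by $\Phi_t$. If both of these tests fail, the machine stays idle, however short $J_j$ is. AOSA never waits in such a situation.

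\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{$\LW(\beta)$ (Limited Waiting)}
Initially the host is $H=A$. The other agent is always denoted by $G$. At each decision point $t$, apply the first rule whose condition holds.
\begin{description}
\item[Rule 1.] \emph{Both agents have available jobs.} If
\[
I_t+\beta^2P_t^G\le\beta P_t^H,
\]
start a longest available $G$-job. Otherwise start a longest available $H$-job.
\item[Rule 2.] \emph{$t\ge\beta L_t+\alpha S_t$ or $I_t\ge\beta L_t$.} Start a longest available job.
\item[Rule 3.] \emph{Some available job $J_j\ne K_t$ satisfies $t\ge\beta p_j$ and at least one of}
\[
\text{(a)}\quad I_t\le\beta S_t,
\qquad\qquad
\text{(b)}\quad \Phi_t+\beta p_j\le\beta(L_t+\alpha S_t).
\]
Start a shortest such job.
\item[Rule 4.] \emph{Otherwise.} Make the owner of the available jobs the host, and wait until a job is released or Rule~2 or~3 applies.
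\end{description}
\end{algorithm}

During a wait, $t$ and $I_t$ grow at unit rate. The inequalities in Rules~2 and~3 are weak, and Rule~2 eventually applies, so every wait has a well-defined end. Each wait ends with a release or with the start of a job, and Rule~3 needs to be tested only for a shortest available job other than the leader. With balanced search trees, $n$ jobs are therefore scheduled in $O(n\log n)$ arithmetic operations and comparisons.

\section{Competitive Analysis}

Fix an instance. Let $\sigma$ be the schedule of $\LW(\beta)$, and let $\pi$ be \emph{any} feasible schedule. Let $X$ be either agent and $Y$ the other. Put
\[
C=C_{\max}^X(\sigma),\qquad C^*=C_{\max}^X(\pi),\qquad M=C_{\max}(\sigma),\qquad M^*=C_{\max}(\pi),
\]
\[
\delta=C-C^*,\qquad \Delta=M-M^*,\qquad V=\beta C^*+\alpha M^*.
\]
Most of this section is devoted to proving the three inequalities
\begin{align}
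\Delta&\le\beta M^*,\label{eq:one}\\
\beta\delta+\alpha\Delta&\le\beta V,\label{eq:two}\\
\beta\delta&\le C^*.\label{eq:three}
\end{align}
The weights enter only afterwards.

Consider a block of $\sigma$ that starts at $T_0$. A job is \textbf{old} for this block if it is released before $T_0$ and $\sigma$ starts it at or after $T_0$. The block is \textbf{delayed} if there is such a job. We first record three consequences of the rules.

\begin{observation}\label{obs:start}
If Rule~2 or Rule~3 starts $J_j$ at time $t$, then $t\ge\beta p_j$.
\end{observation}
\begin{proof}
Rule~3 requires this. Since $t\ge I_t$, either condition of Rule~2 gives $t\ge\beta L_t\ge\beta p_j$.
\end{proof}

\begin{observation}\label{obs:wait}
Suppose that $t$ is idle and some job is available at $t$. Then all available jobs belong to the host, the leader $K_t$ is available, and
\[
t<L_t,\qquad I_t<\beta L_t,\qquad \Phi_t\le\beta(L_t+\alpha S_t).
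\]
\end{observation}
\begin{proof}
Rule~4 is in force, which gives the first statement. Rule~2 fails, so $t<\beta L_t+\alpha S_t\le L_t$ and $I_t<\beta L_t$. Hence $\Phi_t\le\beta(\beta L_t+\alpha S_t)+\alpha\beta L_t=\beta(L_t+\alpha S_t)$. The leader is not in process, and it cannot be complete because $t<L_t$.
\end{proof}

Applying Observation~\ref{obs:wait} just before a delayed block gives the next statement.

\begin{observation}\label{obs:block}
Suppose that a delayed block starts at $T_0$. Then its old jobs belong to one agent, who is the host throughout the block. The job $K_{T_0}^-$ is old, and
\[
T_0\le L_{T_0}^-,\qquad I_{T_0}\le\beta L_{T_0}^-,\qquad \Phi_{T_0}\le\beta(L_{T_0}^-+\alpha S_{T_0}^-).
\]
\end{observation}

From now on, $T$ denotes the start of the last block of $\sigma$.

\begin{lemma}\label{lem:last}
If $\Delta>0$, then the last block is delayed and $\Delta\le I_T\le\beta L_T^-$. In particular, \eqref{eq:one} always holds.
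\end{lemma}
\begin{proof}
If the last block is not delayed, all its jobs are released at or after $T$, so $M^*\ge M$. If it is delayed, then $M=I_T+P$ and $M^*\ge P$ give $\Delta\le I_T$. Observation~\ref{obs:block} gives $I_T\le\beta L_T^-\le\beta M^*$.
\end{proof}

If $\beta=0$ or $\delta\le0$, then \eqref{eq:two} follows from \eqref{eq:one}, and \eqref{eq:three} is trivial. \emph{In Lemmas~\ref{lem:idle}--\ref{lem:after} we therefore assume that $\beta>0$ and $\delta>0$.} In particular, $X$ owns a job. Since a job of $\pi$ ends at $C^*$, every job either is complete by $C^*$ in $\pi$ or starts at or after $C^*$ in $\pi$.

Let $\X$ be the maximal sequence of $X$-jobs that $\sigma$ processes back to back and that ends at $C$. Write $P(\X)$ for its total length.

\begin{lemma}\label{lem:idle}
If $\X$ begins a block, then \eqref{eq:two} and \eqref{eq:three} hold.
\end{lemma}
\begin{proof}
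Let this block start at $T_0$, so that $C=T_0+P(\X)$. Since $C^*<C$, some job of $\X$ is old. By Observation~\ref{obs:block}, $K_{T_0}^-$ is an old $X$-job, so it lies in $\X$. Thus
\[
C^*\ge P(\X)\ge L_{T_0}^-\ge T_0
\qquad\text{and}\qquad
\delta\le T_0,
\]
which gives \eqref{eq:three}.

Let $E$ be the total length of the jobs released at or after $T_0$. We claim that $\Delta\le I_{T_0}+\beta E$. This is clear if $\Delta\le0$, so let $\Delta>0$. If $T=T_0$, the claim follows from Lemma~\ref{lem:last}. If $T>T_0$, then $L_T^-\ge T>C\ge L_{T_0}^-$. Hence $K_T^-$ is released at or after $T_0$, and $\Delta\le\beta L_T^-\le\beta E$.

Finally, $M^*\ge L_{T_0}^-+S_{T_0}^-+E$. The claim and Observation~\ref{obs:block} now give
\[
\beta\delta+\alpha\Delta\le\Phi_{T_0}+\alpha\beta E\le\beta\bigl(L_{T_0}^-+\alpha S_{T_0}^-+\alpha E\bigr)\le\beta V.\qedhere
\]
\end{proof}

In the remaining cases, $\X$ immediately follows a $Y$-job $J_u$. Let $t_u$ be the start time of $J_u$ in $\sigma$, and put $I=I_{t_u}$. We distinguish the cases by the rule that started $J_u$.

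\begin{lemma}\label{lem:mixed}
If Rule~1 starts $J_u$, then \eqref{eq:two} and \eqref{eq:three} hold.
\end{lemma}
\begin{proof}
Put
\[
Q=P_{t_u}^Y,\qquad E=P^Y-Q,\qquad D=\max\{0,\ I+P-M^*\}.
\]
Since $M^*\ge P$, we have $D\le I$. We first show that
\begin{equation}\label{eq:mixed}
C\le I+P^X+Q
\qquad\text{and}\qquad
\Delta\le D+\beta E.
\end{equation}
There is no idle time in $[t_u,C)$, and $J_u$ is the last $Y$-job before $C$. This gives the first bound. For the second, let $\Delta>0$. If $J_u$ is in the last block, then $M=I+P$ and $\Delta=D$. Otherwise $T>C>p_u$. By Lemma~\ref{lem:last} and Observation~\ref{obs:block}, the job $K_T^-$ starts at or after $T$ and has length at least $T$. It is thus a $Y$-job longer than $J_u$. Since $J_u$ was a longest available $Y$-job, $K_T^-$ is released after $t_u$, and $\Delta\le\beta L_T^-\le\beta E$.

\begin{description}[style=unboxed,leftmargin=0pt,listparindent=\parindent]
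\item[Case 1:] $X$ is the host at $t_u$.

Rule~1 served $Y$, so $I+\beta^2Q\le\beta P^X$. From $C^*\ge P^X$ and \eqref{eq:mixed} we get $\delta\le I+Q$. Hence $\beta^2\delta\le I+\beta^2Q\le\beta C^*$, which gives \eqref{eq:three}. Moreover, $V\ge\beta P^X+\alpha P=P^X+\alpha(Q+E)$. Using $D\le I$, we obtain
\[
\beta\delta+\alpha\Delta\le I+\beta Q+\alpha\beta E=(I+\beta^2Q)+\alpha\beta(Q+E)\le\beta V.
\]

\item[Case 2:] $Y$ is the host at $t_u$.

Now Rule~1 gives
\begin{equation}\label{eq:host}
\beta Q<I+\beta^2P^X.
\end{equation}
Let the block of $J_u$ start at $T_0$, so that $I_{T_0}=I$. By Observation~\ref{obs:block}, no $X$-job is old for this block. Before $T_0$, the schedule $\sigma$ does $T_0-I$ units of work. Hence the $X$-jobs released at or after $T_0$, which include those of $\X$, have total length at least $P^X-(T_0-I)$. With \eqref{eq:mixed}, this yields
\begin{equation}\label{eq:guest}
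C^*>T_0,\qquad C^*\ge I+P^X,\qquad \delta\le Q.
\end{equation}
Inequality \eqref{eq:three} follows from \eqref{eq:host} and \eqref{eq:guest}. For \eqref{eq:two} we consider two subcases.

\item[Case 2.1:] $D\le\beta P^X$.

From $M^*\ge I+P-D$ and \eqref{eq:guest} we get $V\ge I+P^X+\alpha(Q+E-D)$. By \eqref{eq:mixed}--\eqref{eq:guest},
\[
\beta V-\beta\delta-\alpha\Delta
\ge\beta(I+P^X-\beta Q)-(1-\beta^2)D
\ge(1-\beta^2)(\beta P^X-D)\ge0.
\]

\item[Case 2.2:] $D>\beta P^X$.

The jobs that $\sigma$ starts at or after $T_0$ have total length $I+P-T_0=(M^*-T_0)+D$. As $M^*>T_0$, the schedule $\pi$ does at least $D>0$ units of this work before $T_0$, necessarily on old jobs. So the block is delayed, and $I\le\beta L_{T_0}^-$. Substituting this in \eqref{eq:host} gives
\[
Q-L_{T_0}^-<\beta P^X<D.
\]
The old jobs other than $K_{T_0}^-$ have total length at most $Q-L_{T_0}^-$. Therefore $\pi$ starts the $Y$-job $K_{T_0}^-$ before $T_0$, and so completes it by $C^*$. It follows that
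\[
C^*\ge L_{T_0}^-+P^X,\qquad M^*\ge L_{T_0}^-+P^X+E,\qquad \delta\le I+Q-L_{T_0}^-\le I+\beta P^X.
\]
Together with $\Delta\le I+\beta E$, these bounds give
\[
\beta\delta+\alpha\Delta\le I+\beta^2P^X+\alpha\beta E\le\beta\bigl(L_{T_0}^-+P^X+\alpha E\bigr)\le\beta V.\qedhere
\]
\end{description}
\end{proof}

\begin{lemma}\label{lem:single}
Suppose that Rule~2 or Rule~3 starts $J_u$. Then
\begin{equation}\label{eq:single}
\delta\le p_u\qquad\text{and}\qquad C^*>t_u\ge\beta p_u,
\end{equation}
so \eqref{eq:three} holds. If, in addition, $\Delta\le0$ or some other job of the instance is at least as long as $J_u$, then \eqref{eq:two} holds.
\end{lemma}
\begin{proof}
No $X$-job is available at $t_u$, so all jobs of $\X$ are released after $t_u$. Thus $C^*\ge t_u+P(\X)=C-p_u$. With Observation~\ref{obs:start}, this proves \eqref{eq:single}.

Let $J_v$ be a longest job other than $J_u$. Under either additional hypothesis, Lemma~\ref{lem:last} gives $\Delta\le\beta q$, where $q=p_v$ if $p_v\ge p_u$ and $q=0$ otherwise. It therefore suffices to show that $V\ge p_u+\alpha q$.

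If $C^*\ge p_u$, this follows from $M^*\ge p_u+q$. If $C^*<p_u$, then $\pi$ starts every job of length at least $p_u$ at or after $C^*$. Hence $M^*\ge C^*+p_u+q$, and \eqref{eq:single} gives $V\ge C^*+\alpha(p_u+q)\ge p_u+\alpha q$.
\end{proof}

Only one situation is left, which we call the \textbf{critical case}: Rule~2 or~3 starts $J_u$, we have $\Delta>0$, and $J_u$ is strictly longer than every other job.

In the critical case, $J_u$ is the leader from its release onwards, so it is started by Rule~2. The last block is delayed, and $T\le L_T^-\le p_u\le t_u+p_u$. All earlier blocks end strictly before $T$, so $J_u$ lies in the last block. Consequently,
\begin{equation}\label{eq:critical}
T\le t_u\qquad\text{and}\qquad 0<\Delta\le I=I_T\le\beta L_T^-.
\end{equation}
The argument now depends on where $\pi$ places $J_u$.

\begin{lemma}\label{lem:before}
In the critical case, if $\pi$ completes $J_u$ by $C^*$, then \eqref{eq:two} holds.
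\end{lemma}
\begin{proof}
Let $S$ be the largest length of a job other than $J_u$. We have $C^*\ge p_u+P^X$ and $M^*\ge p_u+S$, so $V\ge p_u+\alpha S$. If $I\le\beta S$, then \eqref{eq:two} follows from $\delta\le p_u$ and $\Delta\le I$.

Assume that $I>\beta S$. By \eqref{eq:critical}, $L_T^->S$, so $J_u$ is released before $T$. Let $t'$ be the completion time of the last $Y$-job that $\sigma$ starts in $[T,t_u)$, and let $t'=T$ if there is none. We claim that
\[
\Phi_{t'}\le\beta(p_u+\alpha S).
\]
If $t'=T$, this follows from Observation~\ref{obs:block}. Otherwise, let that job be $J_j$, started at time $s$. The longer $Y$-job $J_u$ was available at $s$, so $J_j$ was started by Rule~3. Condition~(a) was false, because $I_s=I>\beta S\ge\beta S_s$. Hence (b) held, and $\Phi_{t'}=\Phi_s+\beta p_j\le\beta(p_u+\alpha S)$.

In $[t',C)$ the machine is never idle and processes only $J_u$ and $X$-jobs. Thus $C\le t'+p_u+P^X$, so $\delta\le t'$. We conclude that $\beta\delta+\alpha\Delta\le\beta t'+\alpha I=\Phi_{t'}\le\beta V$.
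\end{proof}

When $\pi$ processes $J_u$ late, it gains nothing from the time that $\sigma$ spends waiting with $J_u$ alone. The next lemma charges the idle time that still matters to one other job.

\begin{lemma}\label{lem:witness}
In the critical case, suppose that $\pi$ starts $J_u$ at or after $C^*$. Then there is a job $J_v\ne J_u$ such that
\[
\Delta\le\beta p_v\qquad\text{and}\qquad I-\beta p_v\le r_v<T.
\]
\end{lemma}
\begin{proof}
Consider the idle times in $[0,T)$ at which no job other than $J_u$ is available. They form a finite union of intervals that are closed on the left and open on the right. Let $t_0$ be their supremum, or $0$ if there are none, and put $d=I-I_{t_0}$.

Every job that $\sigma$ starts before $t_0$ is complete by $t_0$. The remaining jobs have total length $M-t_0-d$, and all of them except possibly $J_u$ are released at or after $t_0$. The schedule $\pi$ also starts $J_u$ after $t_0$, because $C^*>t_u\ge T\ge t_0$. Hence $M^*\ge M-d$, that is,
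\[
0<\Delta\le d.
\]
In particular, $[t_0,T)$ contains idle times. Let $s_1$ be the first of them, so that $I_{s_1}=I_{t_0}$. At each idle time in $[t_0,T)$, some job other than $J_u$ is available, and every such job was released in $[t_0,T)$.

Let $J_v$ be a longest job other than $J_u$ released in $[t_0,T)$. Then $r_v\ge t_0\ge I_{t_0}=I-d$. It therefore suffices to prove that $d\le\beta p_v$.

Let $R_s$ be the largest length of a job other than $J_u$ released by time $s$. Once $J_u$ is released, $L_s=p_u$ and $S_s=R_s$. We claim that, for every idle time $s\in[t_0,T)$,
\begin{equation}\label{eq:fact}
\text{if } s<r_u \text{ or } I_s\le\beta R_s,\quad\text{then}\quad I_s<\beta\min\{R_s,p_v\}.
\end{equation}
It is enough to find an available job $J_j\ne J_u$ with $I_s<\beta p_j$. If $s<r_u$, the leader $K_s$ is such a job by Observation~\ref{obs:wait}. If $s\ge r_u$ and $I_s\le\beta R_s$, then condition~(a) of Rule~3 holds. As the rule does not apply, every available $J_j\ne J_u$ satisfies $I_s\le s<\beta p_j$. This proves \eqref{eq:fact}.

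\begin{description}[style=unboxed,leftmargin=0pt,listparindent=\parindent]
\item[Case 1:] $I_{s_1}\le\beta R_{s_1}$.

The function $R_s$ is nondecreasing, while $I_s$ is continuous and grows only at idle times. By \eqref{eq:fact}, no time $s\in[s_1,T)$ with $I_s=\beta R_s$ is idle. Hence $I_s\le\beta R_s$ throughout $[s_1,T)$. By \eqref{eq:fact} again, $I_s<\beta p_v$ at every idle time in this interval. Letting $s$ increase to $T$ gives $d\le I\le\beta p_v$.

\item[Case 2:] $I_{s_1}>\beta R_{s_1}$.

By \eqref{eq:fact}, $J_u$ is released by $s_1$. Let $J_j\ne J_u$ be available at $s_1$. Then $p_j\le\min\{S_{s_1},p_v\}$ and $s_1\ge I_{s_1}>\beta p_j$. Since Rule~3 does not apply, condition~(b) fails:
\[
\Phi_{s_1}+\beta p_j>\beta(p_u+\alpha S_{s_1}).
\]
On the other hand, $\Phi_T\le\beta(p_u+\alpha S_T^-)$ by Observation~\ref{obs:block}. Since $T-s_1\ge d$, we get
\[
d\le\beta(T-s_1)+\alpha d=\Phi_T-\Phi_{s_1}<\beta\bigl(p_j+\alpha(S_T^--S_{s_1})\bigr).
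\]
Either $S_T^-=S_{s_1}$, or $S_T^-$ is the length of a job other than $J_u$ released in $(s_1,T)$ and is thus at most $p_v$. In both cases $S_T^--S_{s_1}\le p_v-p_j$, and hence $d\le\beta p_v$.\qedhere
\end{description}
\end{proof}

\begin{lemma}\label{lem:after}
In the critical case, if $\pi$ starts $J_u$ at or after $C^*$, then \eqref{eq:two} holds.
\end{lemma}
\begin{proof}
Take $J_v$ from Lemma~\ref{lem:witness}. Since $\delta\le p_u$ and $\Delta\le\beta p_v$, it suffices to show that $V\ge p_u+\alpha p_v$.

If $\pi$ starts $J_v$ at or after $C^*$, then $M^*\ge C^*+p_u+p_v$. By \eqref{eq:single}, $V\ge C^*+\alpha(p_u+p_v)\ge p_u+\alpha p_v$.

Suppose that $\pi$ completes $J_v$ by $C^*$. One of the two conditions of Rule~2 held at $t_u$, and $S_{t_u}\ge p_v$ because $r_v<T\le t_u$. Under the first condition,
\[
C^*>t_u\ge\beta p_u+\alpha p_v.
\]
Under the second, $I\ge\beta p_u$, and Lemma~\ref{lem:witness} gives
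\[
C^*\ge r_v+p_v\ge I+\alpha p_v\ge\beta p_u+\alpha p_v.
\]
In both cases, $M^*\ge C^*+p_u$ yields $V\ge C^*+\alpha p_u\ge p_u+\alpha p_v$.
\end{proof}

Lemmas~\ref{lem:last}--\ref{lem:after} cover all cases, so \eqref{eq:one}--\eqref{eq:three} always hold. We restate them in terms of the makespans.

\begin{lemma}\label{lem:all}
For every $\beta\in[0,1]$, every instance, every feasible schedule $\pi$ and either agent $X$,
\[
M\le(1+\beta)M^*,\qquad
\beta C+\alpha M\le(1+\beta)(\beta C^*+\alpha M^*),\qquad
\beta C\le(1+\beta)C^*.
\]
\end{lemma}

We can now introduce the weights. Define
\[
\rho(\beta,w)=\frac{1+\beta}{\min\{1,\ 1+\beta-w\}}=\max\Bigl\{1+\beta,\ \frac{1+\beta}{1+\beta-w}\Bigr\}.
\]

\begin{theorem}\label{thm:upper}
For every $\beta\in[0,1]$ and every objective of the form \eqref{eq:obj}, Algorithm $\LW(\beta)$ is $\rho(\beta,w)$-competitive.
\end{theorem}
\begin{proof}
Let $\pi$ be optimal, let $X$ be an agent with the smaller makespan in $\pi$, and put $x=w_X$. Then $0<x\le w<1$, and
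\[
Z(\pi)=xC^*+(1-x)M^*,\qquad Z(\sigma)\le xC+(1-x)M.
\]
If $x\le\beta$, multiply the first inequality of Lemma~\ref{lem:all} by $1-x/\beta$ and the second by $x/\beta$. Their sum gives $Z(\sigma)\le(1+\beta)Z(\pi)$.

If $x>\beta$, write $x=\beta+\lambda\alpha$ with $0<\lambda<1$, and put $N=\beta C+\alpha M\ge C$. Then $Z(\pi)=\lambda C^*+(1-\lambda)V$ and $Z(\sigma)\le\lambda C+(1-\lambda)N$. The last two inequalities of Lemma~\ref{lem:all} give
\begin{align*}
(1+\beta)Z(\pi)&\ge\lambda\beta C+(1-\lambda)N\\
&=(1-\lambda\alpha)\bigl(\lambda C+(1-\lambda)N\bigr)+\lambda(1-\lambda)\alpha(N-C)
\ \ge\ (1-\lambda\alpha)Z(\sigma).
\end{align*}
Since $1-\lambda\alpha=1+\beta-x\ge1+\beta-w$, the theorem follows.
\end{proof}

The next theorem extends the lower bound of Ding and Sun~\cite{DS} from one objective to all objectives at once. It concerns a fixed algorithm, so an algorithm that takes weights as input is considered with that input fixed.

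\begin{theorem}\label{thm:lower}
For every deterministic online algorithm there is a $\beta\in[0,1]$ such that its competitive ratio is at least $\rho(\beta,w)$ for every objective of the form \eqref{eq:obj}. Moreover, for every $\beta\in[0,1]$ and every such objective, the ratio of $\LW(\beta)$ is exactly $\rho(\beta,w)$.
\end{theorem}
\begin{proof}
For $X\in\{A,B\}$, release a single $X$-job of length $1$ at time $0$, and let $s_X$ be the time at which the algorithm starts it. This instance shows that the ratio is at least $1+s_X$.

Now add a job of the other agent $Y$, with length $\varepsilon$ and release date $s_X+\varepsilon$. The algorithm still starts the first job at $s_X$, so both of its makespans are at least $1+s_X$. Processing the $Y$-job first costs $s_X+2\varepsilon+1-w_Y$. Letting $\varepsilon\to0$ shows that the ratio is at least $(1+s_X)/(1+s_X-w_Y)$, which is a decreasing function of $s_X$.

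Put $s=\max\{s_A,s_B\}$. This number does not depend on the objective. The bounds above, for both choices of $X$, show that the ratio is at least
\[
\max\Bigl\{1+s,\ \frac{1+s}{1+s-w}\Bigr\}.
\]
If $s\le1$, take $\beta=s$. If $s>1$, take $\beta=1$, for which $\rho(1,w)=2$. Finally, $\LW(\beta)$ has $s_A=s_B=\beta$, so the bound of Theorem~\ref{thm:upper} is exact.
\end{proof}

The lower bound remains valid if each agent must own a job. It suffices to add to both instances a $Y$-job of length $\varepsilon$ released at time $0$, and to let $s_X\in[0,\infty]$ be a limit point of the start times of the unit job as $\varepsilon\to0$.

As a function of $\beta$, the ratio $\rho(\beta,w)$ decreases on $[0,w]$ and increases on $[w,1]$. Its minimum is $\rho(w,w)=1+w$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give our main result.

\begin{theorem}\label{thm:opt}
For every objective of the form \eqref{eq:obj}, the optimal deterministic competitive ratio is $1+w$, and $\LW(w)$ attains it. In particular, for every $\theta\ge1$, Algorithm $\LW\bigl(\frac{\theta}{1+\theta}\bigr)$ is an optimal deterministic online algorithm for $1\mid r_j,\ \mathrm{online}\mid C_{\max}^A+\theta C_{\max}^B$, with competitive ratio $1+\frac{\theta}{1+\theta}$.
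\end{theorem}

\begin{corollary}
Algorithm $\LW(1)$ finishes each agent within twice the optimal makespan of that agent's jobs alone. No smaller factor can be guaranteed to both agents, even offline.
\end{corollary}
\begin{proof}
For each agent $X$, apply the third inequality of Lemma~\ref{lem:all} to a schedule $\pi$ that processes the $X$-jobs optimally and all other jobs afterwards. For the lower bound, give each agent one unit job released at time $0$.
\end{proof}

\section{Conclusions}

We have shown that the lower bound $1+\frac{\theta}{1+\theta}$ for deterministic non-preemptive online scheduling of two agents is attained for every $\theta\ge1$. The restriction $\theta\le\frac{1+\sqrt5}{2}$ in \cite{LZL} can thus be removed. The family $\LW(\beta)$ also gives the exact trade-off that a deterministic scheduler faces when the weights are unknown.

Our results do not cover randomized algorithms, and it would be interesting to find their optimal ratio as a function of $\theta$. They do not cover three or more agents either. The proof of Theorem~\ref{thm:upper} uses the fact that one of the two makespans equals the overall makespan, so more agents would need a further idea.

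\end{document}
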